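# Optimal Tree-Structured Permutations via Rearrangement

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete tree flows model categorical data with permutations stored in a decision tree. The main result of Elkady, Lim and Inouye (2022) is that rank consistent permutations minimize the negative log-likelihood for a fixed tree structure, so their two-pass sorting algorithm is optimal. We give a short direct proof. Given any competing tree-equivalent flow, we relabel its base distribution so that the rank consistent flow has at least the same likelihood. This takes one induction and the rearrangement inequality. The argument only needs sibling nodes to have similarly ordered counts, which also shortens the analysis of the algorithm.

## 1. Introduction

A discrete flow models categorical data as $P(x)=Q(\sigma(x))$, where $\sigma$ permutes the configurations and $Q$ is a base distribution (Tran et al., 2019). Even when $Q$ is independent across features, choosing $\sigma$ is a large combinatorial problem. Elkady et al. (2022), hereafter ELI, introduced tree-structured permutations (TSPs), for which it can be solved exactly once the tree structure is fixed. Their Theorem 2 states that every rank consistent TSP is optimal, and their Theorem 3 deduces that their algorithm is optimal.

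The closest earlier arguments fall into three groups.

**Exchanging two categories:** The only earlier proof we know is ELI's. It modifies a subtree of a TSP that is not rank consistent, checks that the structure is preserved, and compares entropies. This addresses the implication "optimal implies rank consistent". The stated theorem is the converse. To reach it this way, one must also show that equivalent rank consistent TSPs have equal likelihood, a step ELI do not supply. Four further lemmas (their Lemmas 2, 3, 5 and 6) treat the algorithm.

**Sorting conditional distributions:** Lindt and Hoogeboom (2021, Appendix B) show, for two binary features, that sorting one conditionally on the other cannot reduce the likelihood. Vašinek and Platoš (2017) use such sorting for compression. Behind this lies the classical fact that a sum of vectors is most concentrated when they are similarly ordered (Marshall et al., 2011, Chapter 6).

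**Making the objective linear:** Painsky et al. (2015) bound a sum of marginal entropies by linear functions, which they minimize by sorting. Holding a base distribution fixed, as we do, is a form of this idea.

This leads to our question: **Can a rank consistent TSP be compared directly with an arbitrary competitor?** It can, and our contributions are as follows (see also Table 1).

- We prove ELI's Theorem 2 by one induction, from a local condition on siblings.
- We prove their Theorem 3 by reading this condition off the algorithm, after correcting a slip in one line of its pseudocode.

No result of ELI is assumed.

*Table 1. Steps used in proving the two theorems.*

| Step | ELI | Here |
|---|:-:|:-:|
| Modifying a subtree by an exchange | ✓ | × |
| Solving for $Q$ and estimating entropy | ✓ | × |
| Showing that ancestor permutations preserve ranks | ✓ | × |
| Relating local counts to final counts | ✓ | ✓ |
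| Induction with the rearrangement inequality | × | ✓ |

## 2. Model: Tree-Structured Permutations

**Notation.** Let $\mathcal Z=\{0,\dots,k-1\}$ and fix data $x^{(1)},\dots,x^{(n)}\in\mathcal Z^d$. An *independent permutation* has the form $\pi(x)=(\pi_1(x_1),\dots,\pi_d(x_d))$. It acts on $d\times k$ matrices by $\pi[c](j,a)=c(j,\pi_j^{-1}(a))$. This action is additive and respects composition. A *box* is a product of $d$ subsets of $\mathcal Z$, and a subscript $j$ on a box denotes its $j$-th projection. A nonnegative vector indexed by $\mathcal Z$ is *sorted on* $E\subseteq\mathcal Z$ if it is nondecreasing on $E$ and zero elsewhere. The children of a node $N$ are called $L$ and $R$.

**Definition 1 (TSP).** A TSP is a finite binary tree with an independent permutation $\pi_N$ at every node. Each internal node also has a split feature $s$ and a split set $v\subseteq\mathcal Z$. An input starts at the root. At node $N$ it is transformed by $\pi_N$. If $N$ is internal, it then moves to $L$ when its $s$-th coordinate is in $v$, and to $R$ otherwise. Its value on leaving a leaf is the output $\sigma(x)$.

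Let $\alpha_N$ be the composition of the permutations applied before reaching $N$, and put $\beta_N=\pi_N\circ\alpha_N$. An input $x$ visiting $N$ arrives as $\alpha_N(x)$ and leaves as $\beta_N(x)$.

**Definition 2 (Cell, domain, validity).** The *cell* $C(N)$ is the set of inputs in $\mathcal Z^d$ that visit $N$. We call $N$ *empty* if its cell is empty. The *domain* is $D(N)=\alpha_N(C(N))$. The TSP is *valid* if $\pi_N(D(N))=D(N)$ for all $N$.

Validity is ELI's invertibility constraint, and all TSPs are assumed valid. Appendix E shows that this convention is needed.

**Lemma 1.**

(a) *Cells and domains are boxes, and those of $L$ and $R$ partition those of $N$. If both children are nonempty, their $s$-th factors partition the parent's, and their other factors equal the parent's.*

(b) *We have $\sigma(x)\in D(N)$ if and only if $x\in C(N)$.*

This only unpacks the definitions (Appendix B.1).

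## 3. Algorithm: Learning Optimal Node Permutations

The objective is
$$
\mathrm{NLL}(\sigma)=\min_Q\ -\frac1n\sum_{i=1}^n\log Q(\sigma(x^{(i)})),
$$
where $Q(z)=\prod_jQ_j(z_j)$ ranges over the independent distributions.

### 3.1 Optimality of Rank Consistency

The next three definitions are ELI's.

**Definition 3 (Node counts).** The count $c_N(j,a)$ is the number of $i$ with $\sigma(x^{(i)})\in D(N)$ and $\sigma(x^{(i)})_j=a$.

**Definition 4 (Rank consistency).** A TSP is *rank consistent* if there is an independent permutation $\pi$ such that, for all $N$ and $j$, row $j$ of $\pi[c_N]$ is sorted on $\pi_j(D_j(N))$.

ELI write $D_j(N)$ here, leaving the domain unpermuted. Our proof of Theorem 1 covers both readings.

**Definition 5 (Tree equivalence).** TSPs $A$ and $B$ are *tree equivalent* if they have the same underlying tree and $\sigma^A(x)\in D^A(N)\Leftrightarrow\sigma^B(x)\in D^B(N)$ for all $x$ and $N$.

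By Lemma 1, tree equivalence means having the same cells. Also, $c_N$ counts the outputs of the data in $C(N)$, so $c_N=c_L+c_R$.

We use only the following consequence of rank consistency.

**Definition 6 (Alignment).** A TSP is *aligned* if, at each node with two nonempty children and for each $j\ne s$, some ordering of $\mathcal Z$ makes both $c_L(j,\cdot)$ and $c_R(j,\cdot)$ nondecreasing.

Two vectors sorted on the same set $E$ have such an ordering: list $\mathcal Z\setminus E$ first, then $E$ in increasing order. Applying one permutation to both vectors preserves this property. Since $D_j(L)=D_j(R)$ for $j\neq s$, **a rank consistent TSP is aligned**, under either reading of Definition 4.

**Theorem 1 (ELI's Theorem 2).** *Let $A$ be an aligned TSP, for instance a rank consistent one, and let $B$ be tree equivalent to $A$. For every independent distribution $Q$ there is an independent permutation $\phi$ with*
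$$
\prod_{i=1}^n (Q\circ\phi)\big(\sigma^A(x^{(i)})\big)\ \ge\ \prod_{i=1}^n Q\big(\sigma^B(x^{(i)})\big). \tag{1}
$$
*Since $Q\circ\phi$ is an independent distribution, $\mathrm{NLL}(\sigma^A)\le\mathrm{NLL}(\sigma^B)$.*

The proof is in Appendix B.2. For each feature, it matches the categories of $A$ with those of $B$, starting at the leaves. At a split on that feature, the children's matchings have disjoint domains and can be joined. At any other split, one sorted matching is best for both children.

### 3.2 Optimality of the Two-Pass Algorithm

ELI's algorithm starts from a tree whose permutations are all the identity. Let $C(N)$ be its cells.

**Pass 1 (leaves to root).** At a leaf, let $u_N(j,a)$ be the number of data points in $C(N)$ with $j$-th coordinate $a$. At an internal node, let $u_N=\tilde c_L+\tilde c_R$. In both cases, choose an independent permutation $\tilde\pi_N$ preserving $C(N)$ such that each row $j$ of $\tilde c_N=\tilde\pi_N[u_N]$ is sorted on $C_j(N)$. Ties may be broken arbitrarily.

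**Pass 2 (root to leaves).** Keep the split features. With $\alpha_N$ and $\beta_N$ computed in the new tree, set
$$
\pi_N=\alpha_N\circ\tilde\pi_N\circ\alpha_N^{-1},\qquad v^{\rm new}=\beta_{N,s}(v). \tag{2}
$$

Thus split sets are moved by $\pi_N\circ\alpha_N$. Line 3 of ELI's Algorithm 4 prints $\tilde\pi_N\circ\alpha_N$ instead. We treat this as a slip, because the printed rule can change the cells (Appendix E).

**Theorem 2 (ELI's Theorem 3).** *The output of the two passes is valid, tree equivalent to the input, and aligned. Hence it minimizes the NLL among all TSPs tree equivalent to the input.*

The proof is in Appendix C.

## 4. Discussion and Conclusion

Rank consistent TSPs are optimal because siblings with similarly ordered counts prefer the same assignment of probabilities to categories. Since the proof never solves for $Q$, it also applies when $Q$ is restricted to a family of independent distributions closed under relabelling categories.

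The scope is otherwise the same as in ELI. The result concerns one TSP with a fixed structure. It does not address the choice of splits or the joint optimization of several composed TSPs.

## A. Overview

- **Appendix B** proves Lemma 1 and Theorem 1.
- **Appendix C** proves Theorem 2.
- **Appendix D** records the converse implications.
- **Appendix E** gives two examples explaining our conventions.

The two theorems do not depend on Appendices D and E.

## B. Proof of Optimality

### B.1 Proof of Lemma 1

Validity gives $\beta_N(C(N))=D(N)$. Since $\alpha_L=\alpha_R=\beta_N$, we have
$$
C(L)=\{x\in C(N):\beta_{N,s}(x_s)\in v\},\qquad D(L)=\{z\in D(N):z_s\in v\},
$$
and $R$ receives the complements. The cell and domain of the root are $\mathcal Z^d$, so (a) follows.

If $x$ ends at the leaf $\ell$, then $\sigma(x)=\beta_\ell(x)\in D(\ell)$. By (a), $D(\ell)$ lies in $D(N)$ if $N$ is on the path to $\ell$, and is disjoint from $D(N)$ otherwise. This gives (b). ∎

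### B.2 Proof of Theorem 1

We use the rearrangement inequality (Hardy et al., 1952, Theorem 368) in product form, with $0^0=1$. For integers $0\le m_1\le\dots\le m_r$, reals $0\le q_1\le\dots\le q_r$ and any permutation $\rho$,
$$
\prod_t q_t^{m_t}\ \ge\ \prod_t q_{\rho(t)}^{m_t}. \tag{3}
$$
Indeed, $q^m(q')^{m'}\ge(q')^mq^{m'}$ when $m\le m'$ and $q\le q'$, so undoing an adjacent inversion never decreases the product.

Fix a feature $j$. Write $q=Q_j$, $y_i=\sigma^A(x^{(i)})_j$ and $z_i=\sigma^B(x^{(i)})_j$. Let $I(N)=\{i:x^{(i)}\in C(N)\}$, which is the same set for both TSPs.

**Inductive claim.** For each nonempty node $N$ there is a bijection $f_N:D^A_j(N)\to D^B_j(N)$ with
$$
\prod_{i\in I(N)}q(f_N(y_i))\ \ge\ \prod_{i\in I(N)}q(z_i). \tag{4}
$$

**Base case.** At a leaf, take $f_N=\beta^B_{N,j}\circ(\beta^A_{N,j})^{-1}$. It maps $D^A_j(N)$ through $C_j(N)$ onto $D^B_j(N)$, and $f_N(y_i)=z_i$ for all $i\in I(N)$.

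**Induction step.** If one child is empty, reuse the other child's bijection. Otherwise $A$ and $B$ have the same split feature $s$, because it is the only feature in which the boxes $C(L)$ and $C(R)$ differ. As $I(N)$ is the disjoint union of $I(L)$ and $I(R)$, it suffices to find one bijection $f_N$ that can replace both $f_L$ and $f_R$ in their inequalities (4).

*Case $j=s$.* In each TSP, $D_j(L)$ and $D_j(R)$ partition $D_j(N)$. Take $f_N=f_L\cup f_R$.

*Case $j\ne s$.* Now $f_L$ and $f_R$ are both bijections from $D^A_j(N)$ to $D^B_j(N)$. By alignment, we can list the first set so that $c^A_L(j,\cdot)$ and $c^A_R(j,\cdot)$ are both nondecreasing. List the second so that $q$ is nondecreasing, and let $f_N$ match the two lists in order. For either child $K$ and any bijection $f$ between these sets,
$$
\prod_{i\in I(K)}q(f(y_i))=\prod_{a\in D^A_j(N)}q(f(a))^{c^A_K(j,a)}.
$$
By (3), $f=f_N$ maximizes this product, so $f_N$ can replace $f_K$.

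This proves the claim. Let $\phi_j$ be the bijection at the root. Multiplying (4) at the root over all $j$ gives (1). ∎

## C. Proof for the Algorithm

**Equivalence and validity.** By (2), the new test $\beta_N(x)_s\in v^{\rm new}$ holds exactly when the old test $x_s\in v$ does. So the cells are unchanged. Since $\tilde\pi_N$ preserves $C(N)$, its conjugate $\pi_N$ preserves the new domain $\alpha_N(C(N))$.

**Alignment.** By (2), $\beta_N=\alpha_N\circ\tilde\pi_N$, so $\beta_N[u_N]=\alpha_N[\tilde c_N]$. We show that this matrix is $c_N$, an identity that is ELI's Lemma 6. At a leaf it holds because $\sigma=\beta_N$ on $C(N)$. At an internal node, induction and $\alpha_L=\alpha_R=\beta_N$ give
$$
c_L=\beta_N[\tilde c_L],\qquad c_R=\beta_N[\tilde c_R], \tag{5}
$$
and adding these gives $c_N=\beta_N[u_N]$.

If both children are nonempty and $j\ne s$, the $j$-th rows of $\tilde c_L$ and $\tilde c_R$ are sorted on the same set $C_j(N)$. Equation (5) applies the same permutation to both. The output is therefore aligned, and Theorem 1 shows that it is optimal. ∎

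## D. The Converse Implications

**Proposition 1.** *Alignment, rank consistency (Definition 4) and optimality among tree equivalent TSPs are equivalent. The output of the algorithm is rank consistent with $\pi=\mathrm{id}$, hence under both readings of Definition 4.*

*Proof.* Section 3.1 gives rank consistent $\Rightarrow$ aligned $\Rightarrow$ optimal. Write $c_0$ for the root counts.

**Aligned implies rank consistent.** Let $K$ be a child of $N$, and let $a,b\in D_j(K)$ satisfy $c_K(j,a)>c_K(j,b)$. Then $c_N(j,a)>c_N(j,b)$. Indeed, if $j=s$ or the sibling of $K$ is empty, the sibling contributes nothing at $a$ or $b$. Otherwise, by alignment, it contributes at least as much at $a$ as at $b$. Strict inequalities thus pass up to the root, so any $\pi$ sorting the rows of $c_0$ witnesses rank consistency. For the algorithm's output, $c_0=\tilde c_{\rm root}$ is already sorted.

**Optimal implies rank consistent.** We use ELI's exchange. If rank consistency fails, it fails for a $\pi$ sorting $c_0$. So there are $N$, $j$ and $a,b\in D_j(N)$ with
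$$
c_0(j,a)\le c_0(j,b),\qquad \delta=c_N(j,a)-c_N(j,b)>0.
$$
Let $\tau$ swap $a$ and $b$ in feature $j$. Replace $\pi_N$ by $\tau\circ\pi_N$, conjugate the permutations strictly below $N$ by $\tau$, and replace each split set $v$ at or below $N$ by $\tau_s(v)$. Each $\beta_K$ in this subtree becomes $\tau\circ\beta_K$, so the cells are unchanged. The result is valid because $\tau$ preserves $D(N)$ and each lower domain becomes its image under $\tau$.

The only root counts that change are $c_0(j,a)$, which falls by $\delta$, and $c_0(j,b)$, which rises by $\delta$. The best $Q$ is the product of the empirical marginals, so
$$
\mathrm{NLL}=d\log n-\frac1n\sum_{j,a}c_0(j,a)\log c_0(j,a).
$$
By strict convexity of $t\log t$, the NLL strictly decreases. ∎

## E. Two Examples

**Validity is needed.** Take $d=2$, $k=3$ and the data $(0,1),(2,0)$. Let $A$ have identity permutations and the single split $x_1\in\{1\}$. The two points share a leaf, so every valid TSP equivalent to $A$ has NLL $2\log2$.

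Let $B$ have the identity at the root and the single split $x_1\in\{0\}$. Let both its leaves swap $0$ and $1$ in feature 1, and let its left leaf also swap them in feature 2. Then $B$ is not valid, although it is bijective and satisfies the condition in Definition 5. It maps the data to $(1,0),(2,0)$, so its NLL is $\log 2$.

**The split update.** Take $d=1$ and $k=3$, with counts $3,2,1$ for the categories $0,1,2$. Let the root have $v=\{0\}$, and let its right child $N$ have $v=\{1\}$. In Pass 1, $\tilde\pi_N$ swaps $1$ and $2$, and the root permutation, which is $\alpha_N$, sends $0,1,2$ to $2,0,1$.

The input $1$ therefore leaves $N$ as $\beta_N(1)=1$. The printed update gives the split set $\{\tilde\pi_N(\alpha_N(1))\}=\{0\}$, which sends this input right although it originally went left. Rule (2) gives $\{1\}$, as required.
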